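# A SHORT PROOF OF THE ATCHADÉ-PERRON CONTROL VARIATE THEOREM, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Atchadé and Perron (2005) computed the variance of a Markov chain average corrected by a control variate built from the proposals. Under their assumptions, we obtain both of their stationary formulas, and the limiting variance reduction, from a single one-step recursion. Their claim that this limit holds for every initial distribution is false for general Harris ergodic chains. We give a counterexample, and we prove the claim whenever the variance of the uncorrected average is $O(1/n)$. For the independent Metropolis-Hastings sampler, an exchange argument gives the optimal coefficient without the Poisson equation, for any square integrable function with finite asymptotic variance. For this sampler the limit does hold from every initial distribution with finite variances, provided the control variate is integrable under the target.

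**Key words and phrases:** Control variates, coupling, independence sampler, Poisson equation.

## 1. Introduction

Let $\Pi$ be a probability distribution on $\mathcal X\subset\mathbb R^d$, and suppose that $\Pi(f)=\int f\,d\Pi$ is to be estimated from a Markov chain $(X_n)$ driven by i.i.d. proposals $Y_n\sim Q$. The leading example is the independent Metropolis-Hastings (IMH) sampler. There $\Pi$ has a finite density $w$ with respect to $Q$, and the current state $x$ is replaced by the proposal $y$ with probability $\alpha(x,y)=\min(1,w(y)/w(x))$, taken to be $1$ if $w(x)=0$.

Given a function $h$ with $Q(h)=0$ and $Q(h^2)=1$, put

$$\hat\mu_\beta=\frac1n\sum_{k=1}^n\{f(X_k)-\beta h(Y_k)\},\qquad \Delta_n(\beta)=n\{\operatorname{Var}(\hat\mu_0)-\operatorname{Var}(\hat\mu_\beta)\}.$$

The main theorem of Atchadé and Perron (2005, Theorem 2.1), cited below as AP, concerns Harris ergodic chains for which the series solving the Poisson equation for $f$ converges in $L^2(\Pi)$. Its first part gives the two variances exactly when $X_0\sim\Pi$. Its second part asserts that, for an explicit constant $\beta_0$ and every initial distribution,

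$$\Delta_n(\beta)\longrightarrow\beta_0^2-(\beta-\beta_0)^2. \tag{1.1}$$

For the IMH sampler, AP deduce that $\beta_0=\operatorname{Cov}_\Pi(f,h)$. They expand the variance and the cross covariance as two separate double sums, and evaluate both with an operator identity involving a squared resolvent. For the IMH sampler they then compute an auxiliary kernel and find that it cancels the resolvent in $\beta_0$.

This note gives a shorter route. The exact formulas come from asking how much the variance of the corrected sum grows when one term is added. The IMH result needs neither the exact formulas nor a resolvent. Each step of the sampler keeps one point and discards one, and in stationarity the discarded points are independent of the current state. This is why $\beta_0$ is a plain covariance.

The second part of the theorem cannot be proved as stated. AP reduce it to the stationary case by Harris recurrence, which controls limit laws but not moments, and (1.1) can fail even for bounded $f$ and $h$ and a fixed starting point. We prove it for every initial distribution with finite variances, up to an error $o(1+\sqrt{n\operatorname{Var}(\hat\mu_0)})$. For the IMH sampler with $h\in L^1(\Pi)$, a supplementary argument removes this error.

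Several ingredients are classical. The expression of the asymptotic variance through the Poisson equation goes back to Gordin and Lifšic (1978). It underlies the asymptotic analyses of other control variates by Delmas and Jourdain (2009) and Dellaportas and Kontoyiannis (2012). The view of a Metropolis step as an exchange of two coordinates appears in Geyer (1991) and Tierney (1998), and Liu, Dellaportas and Titsias (2024) use the same symmetry to center a control variate for the IMH sampler. The independence of the discarded points is an analogue of the output theorem of Burke (1956) for queues. We have not seen it used to compute $\beta_0$.

Section 2 contains the statements and the counterexample. The proofs are collected in Section 3.

## 2. The Proposals as a Control Variate

### 2.1. General Markov chains

Let $X_0$, $U_k\sim\mathcal U(0,1)$ and $Y_k\sim Q$, $k\ge1$, be independent. For a measurable $F$, let

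$$X_k=F(X_{k-1},U_k,Y_k). \tag{2.1}$$

Write $K$ for the transition operator. A subscript on $\mathbb E$ specifies the initial distribution or state. We assume that the chain is Harris ergodic with invariant distribution $\Pi$. The only consequence we use is that, for every initial distribution,

$$\varepsilon_m:=\sup_B|\mathbb P(X_m\in B)-\Pi(B)|\longrightarrow0 \tag{2.2}$$

(Meyn and Tweedie (1993), Theorem 13.3.3).

Throughout, $f\in L^2(\Pi)$. Constants do not affect variances, so **we take $\Pi(f)=0$**. The hypothesis of AP is that

$$g:=\sum_{k\ge0}K^kf\quad\text{converges in }L^2(\Pi). \tag{2.3}$$

Then $f=g-Kg$. Also $K^ng\to0$ in $L^2(\Pi)$, since $K^ng$ is a tail of the series. Let $T\phi(y)=\mathbb E_\Pi[\phi(X_1)\mid Y_1=y]$, and set

$$\sigma^2=\Pi(g^2)-\Pi((Kg)^2),\qquad \beta_0=\mathbb E_\Pi[g(X_1)h(Y_1)]=Q(h\,Tg),\qquad f_{0,n}=\sum_{k=1}^nK^kg.$$

**Theorem 2.1.** *Suppose that the chain (2.1) is Harris ergodic and that (2.3) holds.*

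(i) *If $X_0\sim\Pi$, then for every $n\ge1$,*

$$n\operatorname{Var}(\hat\mu_0)=\sigma^2-\frac2n\Pi(f\,f_{0,n}), \tag{2.4}$$

$$n\operatorname{Var}(\hat\mu_\beta)=n\operatorname{Var}(\hat\mu_0)-\beta_0^2+(\beta-\beta_0)^2+\frac{2\beta}nQ(h\,Tf_{0,n}). \tag{2.5}$$

*The last term of each formula tends to $0$.*

(ii) *For every initial distribution under which $\operatorname{Var}(\hat\mu_0)$ is finite for all $n$,*

$$\Delta_n(\beta)=\beta_0^2-(\beta-\beta_0)^2+o\Big(1+\sqrt{n\operatorname{Var}(\hat\mu_0)}\Big). \tag{2.6}$$

*In particular, (1.1) holds whenever $\operatorname{Var}(\hat\mu_0)=O(1/n)$.*

**Proof.** See Section 3.

**Remark 2.1.**

(i) Formulas (2.4) and (2.5) are those with the same numbers in AP. Their operator $K_0=K-\Pi$ agrees with $K$ on centered functions, so $g=(I-K_0)^{-1}f$ and

$$\sigma^2=\Pi(f(g+Kg))=\operatorname{Cov}_\Pi\big((I-K_0)^{-1}(I+K_0)f,\,f\big).$$

Moreover $(I-K)f_{0,n}=(I-K^n)Kg$, so $f_{0,n}=(I-K_0)^{-2}(I-K_0^n)K_0f$.

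(ii) We sum over $1\le k\le n$, as AP do in their introduction and proofs. Their Theorem 2.1(ii) prints the two variances in the reverse order. The sign in (1.1) is the one in their introduction, and it is forced by (2.5).

(iii) If "variance" is read as the variance of the limiting normal law, no restriction on the initial distribution is needed. Under the hypotheses of the theorem, for every initial distribution,

$$\sqrt n\,\hat\mu_\beta\Longrightarrow N\big(0,\ \sigma^2-\beta_0^2+(\beta-\beta_0)^2\big). \tag{2.7}$$

This is the standard Gordin-Lifšic argument, which we record at the end of Section 3. No other proof uses it.

### 2.2. The independent Metropolis-Hastings sampler

Now $X_k=Y_k$ if $U_k\le\alpha(X_{k-1},Y_k)$, and $X_k=X_{k-1}$ otherwise. Let $D_k$ be the point discarded at step $k$: it is $X_{k-1}$ after an acceptance and $Y_k$ after a rejection.

**Lemma 2.1.** *If $X_0\sim\Pi$, then $(X_k,D_1,\dots,D_k)\sim\Pi\otimes Q^{\otimes k}$ for every $k$.*

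**Proof.** See Section 3.

In place of (2.3) we assume only that

$$c^2:=\sup_n\,n\,\mathbb E_\Pi[\hat\mu_0^2]<\infty. \tag{2.8}$$

By Theorem 2.1(i), (2.3) implies (2.8).

**Theorem 2.2.** *For the IMH sampler, assume (2.8). Then $fh\in L^1(\Pi)$, and the conclusion of Theorem 2.1(ii) holds with $\beta_0=\Pi(fh)$. In particular, (1.1) holds when $X_0\sim\Pi$.*

**Proof.** See Section 3.

Since $f$ is centered, $\Pi(fh)=\operatorname{Cov}_\Pi(f,h)$ as soon as $h$ has a mean under $\Pi$. In that case the claim of AP about arbitrary initial distributions is true for this sampler.

**Proposition 2.1.** *For the IMH sampler, assume (2.8) and $h\in L^1(\Pi)$. Then (1.1) holds with $\beta_0=\operatorname{Cov}_\Pi(f,h)$ for every initial distribution under which $\operatorname{Var}(\hat\mu_0)$ is finite for all $n$.*

**Proof.** See Section 3.

**Remark 2.2.** Under (2.3) the two expressions for $\beta_0$ agree, because both give the stationary limit in (1.1). Deligiannidis and Lee (2018) show that, for centered $f\in L^2(\Pi)$, condition (2.8) is equivalent to $wf\in L^2(Q)$. We do not use their result; the implication we need comes out of the proof.

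### 2.3. A counterexample: gambler's ruin

Let $\mathcal X=\{0,1,2,\dots\}$, let $Q$ be uniform on $\{-1,1\}$, and let $F(x,u,y)=x+y\mathbf 1\{x>0\}$. This is simple random walk absorbed at $0$. Absorption is certain, so the chain is Harris ergodic with $\Pi=\delta_0$. Take $h(y)=y$ and $f(x)=\mathbf 1\{x>0\}$. Since $f=0$ in $L^2(\Pi)$, condition (2.3) holds and $\beta_0=0$.

Start at $X_0=1$. Then $\mathbb EX_k=1$, and $Y_1+\dots+Y_k=X_k-1$ on $\{X_k>0\}$. Hence, for $k\le n$,

$$\operatorname{Cov}\Big(f(X_k),\sum_{j=1}^nY_j\Big)=\mathbb E[X_k-1;\,X_k>0]=\mathbb P(X_k=0).$$

It follows that

$$\Delta_n(\beta)=\frac{2\beta}n\sum_{k=1}^n\mathbb P(X_k=0)-\beta^2\longrightarrow2\beta-\beta^2.$$

At $\beta=2$ the limit is $0$, whereas (1.1) gives $-4$ and the sign printed in AP gives $4$. So the error term in (2.6) cannot be replaced by $o(1)$.

## 3. Proofs

**Proof of Theorem 2.1(i).** Let $Z_k=f(X_k)-\beta h(Y_k)$ and $v_k=\mathbb E[(Z_1+\dots+Z_k)^2]$, with $v_0=0$. The sequence $(Z_k)$ is centered and stationary, so $Z_2+\dots+Z_k$ has second moment $v_{k-1}$. Its conditional mean given $(X_1,Y_1)$ is $(Kf+\dots+K^{k-1}f)(X_1)=(Kg-K^kg)(X_1)$. Therefore

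$$v_k-v_{k-1}=\mathbb E[Z_1^2+2Z_1Kg(X_1)]-2\,\mathbb E[Z_1K^kg(X_1)].$$

Since $Z_1+Kg(X_1)=g(X_1)-\beta h(Y_1)$, completing the square shows that the first expectation equals $\sigma^2-2\beta\beta_0+\beta^2$. Averaging over $k\le n$ gives

$$n\operatorname{Var}(\hat\mu_\beta)=\sigma^2-2\beta\beta_0+\beta^2-\frac2n\,\mathbb E\big[\{f(X_1)-\beta h(Y_1)\}f_{0,n}(X_1)\big].$$

This is both (2.4) and (2.5). Finally, $f_{0,n}/n\to0$ in $L^2(\Pi)$ because $K^kg\to0$. $\square$

For the remaining proofs, put

$$S_n=\sum_{k=1}^nf(X_k),\quad H_n=\sum_{k=1}^nh(Y_k),\quad s_n^2=\frac{\operatorname{Var}(S_n)}n,\quad b_n=\frac{\operatorname{Cov}(S_n,H_n)}n.$$

Then $\Delta_n(\beta)=2\beta b_n-\beta^2$. Write $b_n^*$ for the value of $b_n$ when $X_0\sim\Pi$.

**Proof of Theorem 2.1(ii).** Part (i) gives (2.8) and $b_n^*\to\beta_0$. Using only these two facts and (2.2), we show that $b_n=\beta_0+o(1+s_n)$.

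Let $m<n$. By maximal coupling, construct from $X_m$ and independent extra randomness a variable $X_m'\sim\Pi$ such that $A=\{X_m'=X_m\}$ has probability $1-\varepsilon_m$. Continue $X'$ by (2.1), with the same $(U_k,Y_k)$ for $k>m$. Put

$$S'=\sum_{k=m+1}^nf(X_k'),\qquad H'=H_n-H_m,\qquad W=S_n-\mathbb ES_n-S'.$$

Then

$$nb_n=(n-m)b_{n-m}^*+\operatorname{Cov}(S_n,H_m)+\mathbb E[WH'].$$

The centered variable $H'$ is independent of $A$ and of $W\mathbf 1_A=(S_m-\mathbb ES_n)\mathbf 1_A$. By the Cauchy-Schwarz inequality,

$$|\mathbb E[WH']|=|\mathbb E[W\mathbf 1_{A^c}H']|\le\|W\|_2\sqrt{n\varepsilon_m}\le n(s_n+c)\sqrt{\varepsilon_m}.$$

Hence

$$|b_n-(1-m/n)b_{n-m}^*|\le s_n\sqrt{m/n}+(s_n+c)\sqrt{\varepsilon_m}.$$

Take $m=\lfloor\sqrt n\rfloor$. $\square$

**Proof of Lemma 2.1.** The pair $(X_1,D_1)$ is $(X_0,Y_1)$, with its coordinates exchanged in case of acceptance. Restricted to that event, the law of $(X_0,Y_1)$ is $\min(w(x),w(y))\,Q(dx)Q(dy)$, which is symmetric. So the exchange preserves the law $\Pi\otimes Q$. The lemma follows by induction, since step $k$ involves only $X_{k-1}$ and the fresh pair $(U_k,Y_k)$. $\square$

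**Proof of Theorem 2.2.** First, (2.2) holds by the usual coupling (Liu (1996); Deligiannidis, Jacob, Khribch and Wang (2024)). Two copies driven by the same $(U_k,Y_k)$ merge at the first acceptance of the copy with the larger initial weight, and that time is almost surely finite. Consequently $K^kf\to0$ in $L^1(\Pi)$. This follows by dominated convergence for bounded centered $f$, and in general because $K$ is a contraction.

Let $X_0\sim\Pi$ and let $\phi$ be bounded. The list $X_0,Y_1,\dots,Y_k$ is a rearrangement of $X_k,D_1,\dots,D_k$, so

$$\sum_{j=1}^k\phi(Y_j)=\phi(X_k)-\phi(X_0)+\sum_{j=1}^k\phi(D_j).$$

The state $X_k$ is independent of the later proposals and, by Lemma 2.1, of $D_1,\dots,D_k$. Thus, for $k\le n$,

$$\operatorname{Cov}\Big(f(X_k),\sum_{j=1}^n\phi(Y_j)\Big)=\Pi(f\phi)-\Pi(\phi\,K^kf).$$

Averaging over $k$ gives

$$L_n(\phi):=\frac1n\operatorname{Cov}\Big(S_n,\sum_{j=1}^n\phi(Y_j)\Big)\longrightarrow\Pi(f\phi)=Q(wf\phi). \tag{3.1}$$

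By (2.8), each $L_n$ is a linear functional of norm at most $c$ on $L^2(Q)$. Taking $\phi=wf\mathbf 1\{|wf|\le M\}$ in (3.1) and letting $M\to\infty$ gives $\|wf\|_{L^2(Q)}\le c$. So $fh\in L^1(\Pi)$, and (3.1) extends by density to $\phi=h$. That is, $b_n^*\to\Pi(fh)$, which is (1.1) in stationarity. The proof of Theorem 2.1(ii) now applies unchanged. $\square$

**Proof of Proposition 2.1.** Let $\nu$ be the initial distribution and let $V(x)=(\mathbb E_x[f(X_1)^2])^{1/2}$, so that $\nu(V)<\infty$. We have

$$b_n=\int n^{-1}\mathbb E_x[S_nH_n]\,\nu(dx).$$

By Theorem 2.2 and dominated convergence, it suffices to show that, whenever $V(x)<\infty$,

$$\mathbb E_x[S_n^2]=O(n)\qquad\text{and}\qquad|\mathbb E_x[S_nH_n]|\le Cn(1+V(x)), \tag{3.2}$$

with $C$ independent of $x$ and $n$.

Let $p=Q(w\ge1)$, which is positive because $Q(w)=1$. Define a stopping time $\tau$ as follows.

- If $w(x)\ge1$, let $\tau$ be the first acceptance time. It is geometric with parameter $a=\int\alpha(x,y)Q(dy)\ge p/w(x)$, and $X_\tau$ has law $\alpha(x,y)Q(dy)/a$.
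- If $w(x)<1$, let $\tau$ be the first $k$ with $w(Y_k)\ge1$. That proposal is accepted, so $X_\tau$ has law $Q(\cdot\mid w\ge1)$.

In both cases $X_\tau$ is independent of $\tau$, and its law is at most $\Pi/p$. Put $R_n=\sum_{k=1}^nf(X_k)\mathbf 1\{\tau>k\}$. The Markov property and (2.8) give $\mathbb E_x[(S_n-R_n)^2]\le c^2n/p$. It therefore remains to prove (3.2) with $R_n$ in place of $S_n$.

*Case $w(x)\ge1$.* Here $|R_n|\le|f(x)|\tau$, which gives the first bound. Let $r=1-a$ and $\gamma=\mathbb E_x[h(Y_1);\tau>1]$. For $k\le n$ we have $\mathbb E_x[H_n;\tau>k]=kr^{k-1}\gamma$, so

$$|\mathbb E_x[R_nH_n]|\le n|f(x)\gamma|/a=n|f(x)|\,(|\gamma|+r|\gamma|/a).$$

The Cauchy-Schwarz inequality gives $|\gamma|\le\sqrt r$. Since $Q(h)=0$, we also have $|\gamma|/a=|\mathbb E_xh(X_\tau)|\le\Pi(|h|)/p$. As $|f(x)|\sqrt r\le V(x)$, the display is at most $n(1+\Pi(|h|)/p)V(x)$.

*Case $w(x)<1$.* Let $q=1-p$. If $q=0$ then $R_n=0$, so assume $q>0$. Given $\tau>k$, the first $k$ steps follow the kernel $\tilde P$ with acceptance function $\alpha$ and proposal $\tilde Q=Q(\cdot\mid w<1)$. This kernel preserves the measure $w\tilde Q$, by the symmetry used for Lemma 2.1.

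Let $\lambda_k$ be the part of $\tilde P^k(x,\cdot)$ coming from paths with at least one acceptance. Then $\lambda_k\le k\tilde Q$, because the final state is one of the $k$ proposals. If $w(x)>0$, then $\lambda_1\le w\tilde Q/w(x)$, and splitting by the time of the first acceptance gives $\lambda_k\le kw\tilde Q/w(x)$. Together these bounds give $\lambda_k\le k\lambda_1$. The probability of no acceptance does not increase with $k$, so $\tilde P^k(x,\cdot)\le k\tilde P(x,\cdot)$. Hence

$$\mathbb E_x[f(X_k)^2;\tau>k]\le kq^{k-1}\,\mathbb E_x[f(X_1)^2;\tau>1]\le kq^{k-1}V(x)^2.$$

Minkowski's inequality yields $\|R_n\|_2\le V(x)\sum_{k\ge1}\sqrt{kq^{k-1}}$, which implies both bounds. $\square$

**Proof of (2.7).** Let $X_0\sim\Pi$ and $M_k=g(X_k)-Kg(X_{k-1})-\beta h(Y_k)$. Then

$$n\hat\mu_\beta=\sum_{k=1}^nM_k+Kg(X_0)-Kg(X_n).$$

The $M_k$ are martingale differences with variance $\sigma^2-2\beta\beta_0+\beta^2$. They are stationary and ergodic, being a function of the chain $(X_{k-1},U_k,Y_k)$, which inherits (2.2). For any stationary ergodic sequence of square integrable martingale differences, $n^{-1/2}\sum_{k\le n}M_k\Rightarrow N(0,\mathbb E[M_1^2])$ (Billingsley (1961)). The two boundary terms are bounded in $L^2$, so (2.7) holds in stationarity.

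For another initial distribution, use the coupling in the proof of Theorem 2.1(ii). Outside an event of probability $\varepsilon_m$, all terms after time $m$ agree with those of a stationary chain. Let $n\to\infty$ and then $m\to\infty$. $\square$
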